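\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cC}{{\cal C}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cU}{{\cal U}}
\newcommand{\Cn}{{\cal C}n}
\newcommand{\nm}{\mathrel{|}\joinrel\sim}
\newcommand{\ra}{\rightarrow}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\OR}{\ \mbox{ or }\ }

\begin{document}

\title{Deductive Nonmonotonic Inference Operations:\\ Transfer Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which postulates of a finitary nonmonotonic inference operation can be
kept when the operation is extended to infinite sets of facts.
Our main theorem says that, in a countable classical language, every finitary
deductive operation has an extension that keeps all of its plain postulates at
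once. These are the universal conditions, Horn or not, on inference and logical
consequence between conjunctions and disjunctions of theories.
Two further theorems concern extensions with an antitonic representation in the
sense of Kaluzhny and Lehmann.
Over any compact logic with implication, the canonical extension of a deductive
operation keeps every Horn postulate.
For preferential operations in classical languages, a set of postulates on the
plausibility order can always be kept by a cumulative extension with an
antitonic representation iff it is equivalent to a set of acyclic postulates.
Two examples mark the limits of the main theorem: its extension cannot always be
chosen deductive, and a cumulative operation that is not deductive may satisfy
two Horn rules that none of its extensions satisfies together.
\end{abstract}

\section{Introduction}

Nonmonotonic reasoning is classified by postulates. They may be stated for a
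reasoner that holds finitely many facts, as in~\cite{KLM}, or for one that holds
an arbitrary set of facts. Do the two frameworks describe the same reasoners?
More precisely, if a finitary operation satisfies certain postulates, is it the
restriction of an infinitary operation that satisfies them too?
Freund and Lehmann~\cite{FL} singled out this {\em extension problem} as crucial
for the choice between the frameworks.

The problem has been treated one family of operations at a time.
A canonical extension was proposed in~\cite{FLM}, and Schlechta~\cite{Sch} showed
that it may destroy cumulativity.
Extension theorems for cumulative operations (due to Makinson), and for strongly
cumulative, distributive, deductive and rational ones, appear in~\cite{FL}.
Freund~\cite{Fsupra} also treats disjunctive rationality.
Kaluzhny and Lehmann~\cite{KL} discovered that the canonical extension of a
deductive operation has an {\em antitonic representation}: it adds to the facts a
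set of assumptions that shrinks as the facts grow. From this they deduced that
it preserves cumulativity in any language with implication.

We shall replace this case-by-case study, for deductive operations, by theorems
about all postulates of a given logical form.
\begin{itemize}
\item In any language with implication, the canonical extension of a deductive
operation keeps every Horn postulate (Theorem~\ref{th:horn}).
Theorem~8 of~\cite{KL} is the case of Cut and Cautious Monotonicity.
\item For preferential operations in classical languages, we determine exactly
which sets of postulates on the plausibility order can always be kept together
with cumulativity and an antitonic representation (Theorem~\ref{th:acyclic}).
\item In a countable classical language, a different extension of a deductive
operation keeps all its {\em plain} postulates, Horn or not
(Theorem~\ref{th:main}). This is our main result.
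\item That extension cannot always be made deductive (Theorem~\ref{th:noded}).
Moreover, the extension problem has a negative answer for a family defined by
finitely many Horn rules and lying between the cumulative and the preferential
operations (Theorem~\ref{th:noext}).
\end{itemize}

Related questions are studied in modal logic under the name of canonicity.
Our acyclicity condition is inspired by the inductive formulas of Goranko and
Vakarelov~\cite{GV}. Operators that, like ours, send clopen sets to closed sets
are treated in~\cite{DRP,Zhao}. Those works give syntactic conditions that
suffice for passing from clopen sets to arbitrary sets. Here one passes only to
closed sets, and Theorems~\ref{th:horn} and~\ref{th:main} need no condition on
the way the variables occur.

Our setting is that of~\cite{KL}. The language $\cL$ carries a compact
consequence operation $\Cn$ in the sense of Tarski, and an implication:
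$b\in\Cn(X,a)$ iff $a\ra b\in\Cn(X)$.
For theories $X,Y$ we write $X\models Y$ for $Y\subseteq X$, and we put
\[
X\wedge Y=\Cn(X\cup Y),\qquad X\vee Y=X\cap Y,\qquad \top=\Cn(\emptyset).
\]
We say that $\cL$ {\em has disjunction} if the finitely generated theories are
closed under $\vee$.

All our operations are supraclassical, left-absorbing and right-absorbing.
Thus an {\em infinitary operation} is a map $\cC$ from theories to theories with
$\cC(X)\models X$. A {\em finitary operation} is such a map defined only on the
finitely generated theories; its values are arbitrary theories.
An operation of either kind is {\em deductive} if $X\models Y$ implies
$X\wedge\cC(Y)\models\cC(X)$, and {\em cumulative} if $\cC(X)\models Y\models X$
implies $\cC(Y)=\cC(X)$. It is {\em preferential} if it is both.
An antitonic representation of $\cC$ is an operator $\cS$ that reverses
inclusions and satisfies $\cC(X)=\Cn(X,\cS(X))$.
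The facts below are taken from \cite[Lemma~1, Theorems~1, 2, 7 and the proof of
Theorem~8]{KL}.

\begin{lemma}\label{le:KL}\ 
\begin{enumerate}
\item The theories form a distributive lattice. The finitely generated theories
form an implicative semilattice under $\wedge$.
\item If $A$ is finitely generated and the $Y_i$ are theories, then
$A\wedge\bigcap_i Y_i=\bigcap_i(A\wedge Y_i)$.
\item If $\cC$ has an antitonic representation, then it is deductive and
$\cC(X)=X\wedge\bigcap_{X\models Y}\cC(Y)$.
\item If $\cF$ is finitary and deductive, then
\[
\cC_\cF(X)=X\wedge\cS(X),\qquad
\cS(X)=\bigcap\{\cF(B): B\mbox{ finitely generated},\ X\models B\}
\]
defines an extension of $\cF$, called its {\em canonical extension}.
\end{enumerate}
\end{lemma}

By parts 3 and 4, any extension $\cC$ of $\cF$ that has an antitonic
representation satisfies $\cC(X)\subseteq\cC_\cF(X)$ for all $X$.

\section{Postulates}

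{\em Terms} are built from variables, and from constants for the finitely
generated theories, by means of $\wedge$ and, if $\cL$ has disjunction, $\vee$.
An {\em assertion} has one of the forms
\[
s\models u,\qquad\qquad s\nm t\ra u,
\]
where $s,t,u$ are terms. For an operation $\cC$, the second form means
$\cC(s)\wedge t\models u$. When $t$ is $\top$ we write $s\nm u$, which says that
every formula of $u$ is inferred from $s$.

\begin{definition}
A {\em postulate} is a condition
\[
P_1,\ldots,P_k\ \Ra\ Q_1\OR\cdots\OR Q_l\qquad(k,l\geq0)
\]
whose premises $P_i$ and conclusions $Q_j$ are assertions.
It is {\em Horn} if $l\leq1$. It is {\em plain} if all its assertions have the
form $s\models u$ or $s\nm u$.
A finitary operation satisfies it if it holds whenever the variables stand for
finitely generated theories. An infinitary operation satisfies it if it holds
whenever they stand for arbitrary theories.
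\end{definition}

Cut, Cautious Monotonicity, Or and the instances of Loop are plain Horn
postulates. Deductivity is the Horn postulate
$x\wedge y\nm z\Ra x\nm y\ra z$, which is not plain. The following are plain but
not Horn:
\[
\begin{array}{ll}
\mbox{(disjunctive rationality)} & x\vee y\nm z\ \Ra\ x\nm z\OR y\nm z,\\
\mbox{(conditional excluded middle)} & x\nm y\vee z\ \Ra\ x\nm y\OR x\nm z.
\end{array}
\]

There is no negation in terms, since a theory need not have a negation.
In classical logic one may replace $\neg y$ by a new variable $y'$ and add the
premises $y\wedge y'\models\bot$ and $\top\models y\vee y'$, where $\bot$ is the
inconsistent theory. In this way every universal first-order property of a
finitary consequence relation is expressed by plain postulates.
Postulates that are equivalent for finitary operations may differ for infinitary
ones. Theorems~\ref{th:horn} and~\ref{th:main} apply to all the Horn,
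respectively plain, formulations simultaneously.

\section{Horn postulates}

The antitonic representation turns an assertion about $\cC_\cF$ into an assertion
of the underlying monotonic logic, with the assumptions $\cS(X)$ as a parameter.
We therefore begin with a lemma about $\Cn$ alone.

Fix theories $\bar X=(X_1,\ldots,X_n)$, with $n\geq1$.
An {\em approximation} is a tuple $\bar A$ of finitely generated theories with
$X_i\models A_i$ for all $i$. An approximation $\bar A'$ {\em refines} $\bar A$ if
$A'_i\models A_i$ for all $i$. For any term $t$, the theories $t(\bar A)$ are
finitely generated and, by compactness, $t(\bar X)$ is their directed union.

\begin{lemma}\label{le:approx}
Suppose that $t_r(\bar X)\wedge T_r\models u_r(\bar X)$ for finitely many terms
$t_r,u_r$ and arbitrary theories $T_r$. Call an approximation $\bar A$ {\em good}
if $t_r(\bar A)\wedge T_r\models u_r(\bar A)$ for all $r$.
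\begin{enumerate}
\item Every approximation has a good refinement.
\item Let $\bar A$ be good, $s$ a term, and $B$ a finitely generated theory with
$s(\bar X)\models B$. Then $\bar A$ has a good refinement $\bar A''$ such that
$s(\bar A'')\models B$ and $t(\bar A)\wedge B\models t(\bar A'')$ for every term
$t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any finite family of finitely generated theories lies in a distributive lattice
$(H,\wedge,\sqcup)$ of finitely generated theories, ordered by $\models$, in which
terms have their usual values.
If $\cL$ has disjunction, take all finitely generated theories.
If it does not, take the implicative semilattice generated by the family.
This is finite by the theorem of Diego and McKay~\cite{Diego,McKay} that finitely
generated implicative semilattices are finite. It is therefore a Heyting
algebra. Its join $\sqcup$ need not be $\vee$, but in this case terms do not
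contain $\vee$.
To prove an inequality in $H$ it is enough to check it under every lattice
homomorphism $v:H\ra\{0,1\}$.

For part 1, let $\bar A^0$ be given. By compactness there are successive
refinements $\bar A^1,\ldots,\bar A^{n+1}$ and finitely generated
$T'_r\subseteq T_r$ such that
\begin{equation}\label{eq:shift}
t_r(\bar A^m)\wedge T'_r\models u_r(\bar A^{m-1})\qquad(1\leq m\leq n+1).
\end{equation}
Take $H$ containing these theories and the constants of the terms, and put
\[
A_i=\bigsqcup_{i\in I\subseteq\{1,\ldots,n\}}\ \bigwedge_{j\in I}A_j^{\,n+1-|I|}.
\]
Then $A_i^n\models A_i\models A_i^0$, so $\bar A$ is an approximation that refines
$\bar A^0$.

Given $v$, let $\sigma_m=\{j:v(A_j^m)=1\}$. These sets decrease with $m$.
Let $m\geq1$ be least with $|\sigma_m|\geq n+1-m$.
Then $|\sigma_{m-1}|\leq n+1-m$, trivially if $m=1$ and by minimality otherwise.
Hence $\sigma_{m-1}=\sigma_m$, and this set has exactly $n+1-m$ elements.
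If $i\in\sigma_m$, the choice $I=\sigma_m$ shows that $v(A_i)=1$.
Conversely, if $v(A_i)=1$, there is an $I$ with $i\in I\subseteq\sigma_{n+1-|I|}$.
Minimality gives $n+1-|I|\geq m$, so $i\in\sigma_m$.
Thus $v$ takes the same values on $\bar A$, $\bar A^m$ and $\bar A^{m-1}$.
By~(\ref{eq:shift}), $v(t_r(\bar A)\wedge T'_r)\leq v(u_r(\bar A))$.
As $v$ was arbitrary, $\bar A$ is good.

For part 2, use part 1 to find a good refinement $\bar A'$ of $\bar A$ with
$s(\bar A')\models B$. Choose finitely generated $T'_r\subseteq T_r$ that can
replace the $T_r$ for both $\bar A$ and $\bar A'$. In a lattice $H$ containing
these data and the constants of the terms, put
$A''_i=(A_i\wedge B)\sqcup A'_i$. Then $A'_i\models A''_i\models A_i$.
A homomorphism $v$ agrees on $\bar A''$ and $\bar A$ if $v(B)=1$, and on $\bar A''$
and $\bar A'$ if $v(B)=0$. Hence $\bar A''$ is good and $s(\bar A'')\models B$.
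The last claim follows from $A_i\wedge B\models A''_i$, by induction on $t$ and
distributivity.
\end{proof}

\begin{theorem}\label{th:horn}
Let $\cF$ be a finitary deductive operation in a language with implication.
Its canonical extension satisfies every Horn postulate that $\cF$ satisfies.
\end{theorem}

\begin{proof}
Suppose the premises of such a postulate hold for $\cC_\cF$ at $\bar X$.
Each premise has the form considered in Lemma~\ref{le:approx}. For $s\models u$
take $T=\top$. A premise $s\nm t\ra u$ says that
\[
s(\bar X)\wedge t(\bar X)\wedge T\models u(\bar X),\qquad
\mbox{where }T=\cS(s(\bar X)).
\]
For any approximation $\bar A$, the definition of $\cS$ gives
$\cF(s(\bar A))\models s(\bar A)\wedge T$.
So the premises hold for $\cF$ at every good approximation.
Since good approximations exist, the postulate has a conclusion, and this
conclusion holds for $\cF$ at each of them.

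By part 1 of the lemma, for any term $u$, $u(\bar X)$ is the union of the
$u(\bar A)$ with $\bar A$ good. This settles the case of a conclusion
$s\models u$.

Suppose the conclusion is $s\nm t\ra u$, and fix a good $\bar A$.
Let $B$ be finitely generated with $s(\bar X)\models B$, and take $\bar A''$ from
part 2 of the lemma. Using in turn $\cF(B)\models B$, deductivity, and the
conclusion at $\bar A''$, we get
\begin{align*}
s(\bar A)\wedge t(\bar A)\wedge\cF(B)
&\models s(\bar A'')\wedge t(\bar A'')\wedge\cF(B)\\
&\models t(\bar A'')\wedge\cF(s(\bar A''))\ \models\ u(\bar A'')\ \models\ u(\bar A).
\end{align*}
We intersect over all $B$. By Lemma~\ref{le:KL}, part 2,
$s(\bar A)\wedge t(\bar A)\wedge\cS(s(\bar X))\models u(\bar A)$.
So $\cC_\cF(s(\bar X))\wedge t(\bar X)$ entails $u(\bar A)$ for every good $\bar A$,
and therefore entails $u(\bar X)$.
\end{proof}

\section{Order postulates}

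From now on $\cL$ is {\em classical}: it has the Boolean connectives and $\Cn$
obeys their classical laws. Propositional and first-order calculi, possibly
modulo a background theory, are examples. The finitely generated theories then
form a Boolean algebra, and every Boolean algebra arises in this way.
We write $\cL_0$ for the propositional calculus on a countably infinite set of
variables.

It is convenient to argue semantically. Let $W$ be the Stone space of
{\em worlds}, i.e., of maximal consistent theories. We replace each theory by its
set of worlds. Theories become closed sets, finitely generated theories become
clopen sets, and $\wedge,\vee,\models$ become $\cap,\cup,\subseteq$.
An operation becomes a map $f$ that selects a closed set $f(X)\subseteq X$.
Our two basic properties read
\[
\begin{array}{ll}
\mbox{(deductivity)} & X\subseteq Y\ \Ra\ f(Y)\cap X\subseteq f(X),\\
\mbox{(cumulativity)} & f(X)\subseteq Y\subseteq X\ \Ra\ f(Y)=f(X).
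\end{array}
\]
The canonical extension of $f$ is $f^*(X)=X\cap T(X)$, where $T(X)$ is the closure
of the union of the $f(a)$ over all clopen $a\supseteq X$.
By the remark after Lemma~\ref{le:KL}, an extension $g$ of $f$ with an antitonic
representation satisfies
\begin{equation}\label{eq:least}
f^*(X)\subseteq g(X)\quad\mbox{for all closed }X.
\end{equation}

Theorem~\ref{th:horn} does not extend to all postulates.
In $\cL_0$, take distinct worlds $w_0,w_1,\ldots$ whose even and odd subsequences
converge to different limits $l_0$ and $l_1$. Let $f(a)$ consist of the first
$w_k$ in $a$, if there is one, and be empty otherwise.
This operation is preferential and satisfies conditional excluded middle.
But $f^*(\{l_0,l_1\})=\{l_0,l_1\}$. By~(\ref{eq:least}), every extension with an
antitonic representation violates that postulate.

We shall now find the exact boundary for postulates about plausibility.
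Write $X\rhd Y$, and say that $X$ {\em rules out} $Y$, if
$f(X\cup Y)\cap Y=\emptyset$. This is the assertion $x\vee y\nm y\ra\bot$, the
usual way of saying that $x$ is strictly more plausible than $y$, or $y$ is
impossible.

\begin{definition}
An {\em order postulate} is a postulate whose assertions all have the form
$s\rhd x$, where $x$ is a variable and $s$ is a possibly empty disjunction of
variables. It is {\em acyclic} if its variables can be linearly ordered so that,
in every {\em conclusion} $s\rhd x$, the variable $x$ precedes all the variables
of $s$.
\end{definition}

For finitary preferential operations, rational monotonicity~\cite{LM} and
disjunctive rationality take the respective forms
\[
x\rhd z\ \Ra\ x\rhd y\OR y\rhd z,
\]
\[
x\vee x'\rhd y,\ \ x\vee x'\rhd y'\ \Ra\ x\rhd y\OR x'\rhd y'.
\]
Both are acyclic.
The first two parts of the next lemma are a version of the known description of
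preferential relations by orderings of formulas~\cite{Finj,FH}.

\begin{lemma}\label{le:order}\ 
\begin{enumerate}
\item Let $f$ be preferential, finitary or infinitary. On its domain, $a\rhd b$
iff $f(c)\cap b=\emptyset$ for all $c\supseteq a$. Moreover:
\begin{itemize}
\item[(i)] $a\rhd\emptyset$, and $a'\supseteq a\rhd b\supseteq b'$ implies
$a'\rhd b'$;
\item[(ii)] $a\rhd b$ and $a\rhd b'$ imply $a\rhd b\cup b'$;
\item[(iii)] $a\cup b\rhd b$ implies $a\rhd b$.
\end{itemize}
\item Every relation on the clopen sets that satisfies (i)--(iii) is the relation
$\rhd$ of a finitary preferential operation.
\item Let $f$ be finitary and preferential. Then $X\rhd Y$ holds for $f^*$ iff
there is a clopen $b\supseteq Y$ such that $a\rhd b$ for every clopen
$a\supseteq X$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, suppose $a\rhd b$ and $c\supseteq a$. By deductivity $f(c\cup b)$
misses $b$, so by cumulativity it equals $f(c)$. For the converse take
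$c=a\cup b$. Properties (i) and (ii) follow, and (iii) holds by definition.

For part 2, put $f(a)=a\setminus\bigcup\{b:a\rhd b\}$. This is deductive by (i).
By compactness, (i) and (ii), a clopen $b\subseteq a$ misses $f(a)$ iff $a\rhd b$.
Together with (iii), this shows that $f$ induces the given relation.
Suppose $f(a)\subseteq c\subseteq a$ and let $d=a\setminus c$, so that $a\rhd d$.
If $a\rhd b$, then $c\cup d\cup b\rhd d\cup b$, and so $c\rhd b$.
Thus $a$ and $c$ rule out the same sets, $d$ among them, and $f(c)=f(a)$.

For part 3, notice that $X\rhd Y$ says that $Y$ misses $T(X\cup Y)$. In that case
some clopen $b\supseteq Y$ misses $T(X\cup Y)$, and hence misses $f(a\cup b)$ for
every clopen $a\supseteq X$. Conversely, a set $b$ as in the statement misses all
the $f(a)$ with $a\supseteq X$, by part 1. Being open, it misses $T(X)$, which
includes $T(X\cup Y)$.
\end{proof}

We shall twice use the following construction. Let $\rhd$ come from a preferential
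operation, and let $j$ map the clopen sets of some language into the domain of
that operation, preserving $\emptyset$ and $\cup$.
The relation $j(a)\rhd j(b)$ between $a$ and $b$ inherits (i)--(iii) and all order
postulates. It defines a finitary preferential operation, the {\em pull-back}
along $j$.

\begin{theorem}\label{th:acyclic}
For a set $\Sigma$ of order postulates, the conditions below are equivalent.
\begin{enumerate}
\item In every classical language, the canonical extension of any finitary
preferential operation that satisfies $\Sigma$ also satisfies $\Sigma$.
\item In $\cL_0$, every finitary preferential operation that satisfies $\Sigma$
has a cumulative extension that satisfies $\Sigma$ and has an antitonic
representation.
\item There is a set $\Sigma'$ of acyclic order postulates such that, in every
classical language, $\Sigma$ and $\Sigma'$ are satisfied by the same finitary
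preferential operations.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:horn}, the canonical extension of a preferential operation is
preferential. So 1 implies 2.

We show next that 3 implies 1. Let $f$ be finitary, preferential and satisfy
$\Sigma'$. Suppose closed sets $X_1,\ldots,X_n$ violate some $\pi\in\Sigma'$ for
$f^*$, the variables being numbered in the order given by acyclicity.
We choose clopen sets $a_i\supseteq X_i$ for $i=1,\ldots,n$ in turn.
For each premise $s\rhd x_i$ we require $a_i$ to lie inside the set $b$ given by
Lemma~\ref{le:order}, part 3.
Once $a_i$ is chosen, the same lemma gives, for each conclusion $s\rhd x_i$, a
clopen $a\supseteq s(\bar X)$ that does not rule out $a_i$. We require
$a_k\subseteq a$ for the variables $x_k$ of $s$, all of which come later.
By (i), $\bar a$ violates $\pi$ for $f$, a contradiction. So $f^*$ satisfies
$\Sigma'$.

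Now take any closed $X_1,\ldots,X_n$ and pull $f^*$ back along the map
$I\mapsto\bigcup_{i\in I}X_i$, defined on the subsets of $\{1,\ldots,n\}$.
The pull-back satisfies $\Sigma'$, hence $\Sigma$. Evaluating at the singletons
shows that the postulates of $\Sigma$ in $n$ variables hold for $f^*$ at $\bar X$.

It remains to show that 2 implies 3. Let $\pi\in\Sigma$ have variables
$x_1,\ldots,x_n$. For $m\geq1$ we define a postulate $\pi_m$ with variables
$x_i^t$, $0\leq t\leq m$. Let $s^t$ result from $s$ by replacing each $x_i$ with
$x_i^t\vee\cdots\vee x_i^m$.
A premise $s\rhd x_i$ of $\pi$ contributes the premises $s^m\rhd x_i^t$ for
$t\leq m$. A conclusion $s\rhd x_i$ contributes the conclusions
$s^{t+1}\rhd x_i^t$ for $t<m$.
Ordering the variables by $t$ shows that $\pi_m$ is acyclic. Identifying all the
$x_i^t$ with $x_i$ shows that it implies $\pi$.
It is therefore enough to prove that, for some $m$, $\pi_m$ holds in all finitary
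preferential operations that satisfy $\Sigma$.

Suppose there is no such $m$. From values $a_i^t$ that violate $\pi_m$, form
$b_i^t=a_i^t\cup\cdots\cup a_i^m$ and $b_i^*=a_i^m$. By (i) and (ii), for $t<m$,
\begin{equation}\label{eq:chain}
\begin{array}{ll}
b_i^t\supseteq b_i^{t+1}\supseteq b_i^* & \mbox{for all }i,\\
s(\bar b^*)\rhd b_i^0 & \mbox{for each premise }s\rhd x_i\mbox{ of }\pi,\\
\mbox{not }s(\bar b^{t+1})\rhd b_i^t & \mbox{for each conclusion }s\rhd x_i
\mbox{ of }\pi.
\end{array}
\end{equation}
Boolean algebras with a relation satisfying (i)--(iii) and $\Sigma$ form an
elementary class. By first-order compactness, one of them has elements that
satisfy~(\ref{eq:chain}) for all $t\in{\mathbb N}$.

In $\cL_0$ choose distinct worlds $w_i^t$, for $1\leq i\leq n$ and
$t\in{\mathbb N}\cup\{\omega,*\}$, with $w_i^t$ converging to $w_i^\omega$ as
$t\ra\infty$. They form a closed set $K$. For clopen $a$, let $j(a)$ be the union of
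the $b_i^t$ such that $t\neq\omega$ and $w_i^t\in a$. This reduces to a finite union,
because the $b_i^t$ decrease.
Let $f$ be the pull-back along $j$. It satisfies $\Sigma$. Its values lie in $K$,
since $j(a)=\emptyset$ when $a$ misses $K$.
Let $g$ be an extension as in condition 2. It is preferential by
Lemma~\ref{le:KL}. We shall reach a contradiction by showing that the sets
$X_i=\{w_i^\omega,w_i^*\}$ violate $\pi$ for $g$.

Consider a premise $s\rhd x_i$, and let $Z$ be the set of the $w_k^*$ such that
$x_k$ occurs in $s$. Choose clopen sets $a$ and $b\supseteq X_i$ with $a\cap K=Z$ and
$j(b)=b_i^0$. By~(\ref{eq:chain}), $a\rhd b$, so $f(a\cup b)\subseteq Z\setminus b$.
By cumulativity $g(Z\cup X_i)=f(a\cup b)$, which misses $X_i$.
Thus $Z\rhd X_i$, and $s(\bar X)\rhd X_i$ by (i).

Consider a conclusion $s\rhd x_i$. Any clopen $b\supseteq X_i$ contains some
$w_i^t$ with $t\in{\mathbb N}$. There is a clopen $a\supseteq s(\bar X)$ with
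$j(a)=s(\bar b^{t+1})$, and by~(\ref{eq:chain}) it does not rule out $b$.
So the conclusion fails for $f^*$, by Lemma~\ref{le:order}, part 3.
By~(\ref{eq:least}) it fails for $g$.
\end{proof}

\section{Arbitrary postulates}

We now give up the antitonic representation and prove the main theorem.
In the example of conditional excluded middle, either of $l_0$ and $l_1$ wins if it
is given a much larger neighborhood than the other, and the canonical extension
keeps both. A better extension must settle all such contests consistently.
We shall do so by well-ordering the worlds and letting the earlier ones choose
their neighborhoods first.

\begin{theorem}\label{th:main}
Let $f$ be a finitary deductive operation in a countable classical language.
Then $f$ has an infinitary extension that satisfies every plain postulate that $f$
satisfies.

More precisely, one can assign to each closed set $X$ a set $\mu(X)\subseteq X$,
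not necessarily closed, with the following properties.
\begin{enumerate}
\item $\mu(a)=f(a)$ for clopen $a$, and $X\subseteq Y$ implies
$\mu(Y)\cap X\subseteq\mu(X)$.
\item Every finite sublattice $\cD$ of the closed sets has a lattice embedding $h$
into the clopen sets that fixes the clopen members of $\cD$ and satisfies, for all
$X,Y,Z\in\cD$,
\[
\mu(X)\cap Y\subseteq Z\quad\mbox{iff}\quad f(h(X))\cap h(Y)\subseteq h(Z).
\]
\end{enumerate}
The extension sends $X$ to the closure of $\mu(X)$.
\end{theorem}

\begin{proof}
Let us first see that 1 and 2 suffice. By 1, the closure $g(X)$ of $\mu(X)$ defines
an extension of $f$. For closed $Z$ we have $g(X)\subseteq Z$ iff
$\mu(X)\subseteq Z$. Suppose some closed sets violate a plain postulate for $g$.
Let $\cD$ be the lattice generated by these sets and the constants of the
postulate. By 2, their images under $h$ violate the postulate for $f$.

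\medskip\noindent{\em Definition of $\mu$.}
Enumerate the formulas, and let $N_k(w)$ be the set of worlds that agree with $w$
on the first $k$ of them. We call these clopen sets {\em balls}. The balls around
$w$ form a decreasing base of neighborhoods of $w$, and any two balls are nested or
disjoint. Fix a well-ordering $\prec$ of $W$ and a nonprincipal ultrafilter $\cU$
on $\mathbb N$.

Let $X$ be closed and $O$ open. Say that a ball $N$ {\em survives} $(X,O)$ if there
is a clopen $b\supseteq X$ such that
\begin{equation}\label{eq:surv}
f(a\cup b\cup N)\cap N\neq\emptyset\quad\mbox{for every clopen }a\subseteq O.
\end{equation}
A world $w\in X$ belongs to $\mu(X)$ iff there is an open set
$O\supseteq\{v\in X:v\prec w\}$ such that
\[
\{k: N_k(w)\mbox{ survives }(X,O)\}\in\cU.
\]

Suppose $X$ is clopen. If $w\in f(X)$, take $O=b=X$. Every ball around $w$ inside $X$
survives, so $w\in\mu(X)$. If $w\in X\setminus f(X)$, all small balls $N$ around $w$
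lie in $X\setminus f(X)$. By deductivity $f(b\cup N)$ misses such an $N$ for every
$b\supseteq X$, so $w\notin\mu(X)$.
Next, let $X\subseteq Y$ be closed and $w\in X$. The sets $O$ and $b$ that show
$w\in\mu(Y)$ also show $w\in\mu(X)$. This proves 1.

\medskip\noindent{\em Choice of a ball for every world.}
To prove 2, enlarge $\cD$ to a finite lattice that contains $\emptyset$, $W$ and the
complements of the original clopen members.
A {\em cell} is an equivalence class of worlds that belong to the same members of
$\cD$. Choose a finite set $E_0$ that meets every cell $c$, and also every
nonempty set $\mu(X)\cap c$ with $X\in\cD$.
A {\em witness} is a pair $(X,x)$ with $X\in\cD$ and $x\in E_0\cap\mu(X)$.
For each witness fix an open set $O_{X,x}$ as in the definition of $x\in\mu(X)$.

By recursion on $\prec$ we choose a ball $N(w)$ around each world $w$, and a clopen
set $b_{X,w}\supseteq X$ for each witness $(X,w)$. Write
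\[
U_X(w)=\bigcup\{N(v): v\in X,\ v\prec w\}.
\]
We make four requirements.
\begin{itemize}
\item[(a)] $N(w)$ misses $E_0\setminus\{w\}$ and every member of $\cD$ that does not
contain $w$.
\item[(b)] Let $(X,x)$ be a witness with $w\in X$. If $w\prec x$, then
$N(w)\subseteq O_{X,x}$. If $x\prec w$, then $N(w)\subseteq b_{X,x}$.
\item[(c)] If $(X,w)$ is a witness, then $N(w)$ survives $(X,O_{X,w})$, and
$b_{X,w}$ is a set $b$ for which~(\ref{eq:surv}) holds.
\item[(d)] If $X\in\cD$ and $w\in X\setminus\mu(X)$, then $N(w)$ does not survive
$(X,U_X(w))$.
\end{itemize}
At $w$ these are finitely many conditions. The ball $N_k(w)$ satisfies (a) and (b)
for all large $k$, and each instance of (c) for a set of $k$ in $\cU$.
The same is true of (d). Indeed $U_X(w)$ is an open set that includes
$\{v\in X:v\prec w\}$, and $w\notin\mu(X)$. So the set of $k$ for which $N_k(w)$
survives $(X,U_X(w))$ is not in $\cU$, and its complement is.
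The recursion can therefore be carried out.

\medskip\noindent{\em Reduction to finitely many worlds.}
For each $X\in\cD$, compactness gives a finite $E_X\subseteq X$ such that the clopen
set $b_X=\bigcup_{w\in E_X}N(w)$ includes $X$.
Let $w\in X\setminus\mu(X)$. By (d), there is a clopen $a\subseteq U_X(w)$ with
\begin{equation}\label{eq:defeat}
f(a\cup b_X\cup N(w))\cap N(w)=\emptyset.
\end{equation}
Since $a$ is compact, it is covered by the $N(v)$ for $v$ in some finite set
$R_X(w)\subseteq\{v\in X:v\prec w\}$.
Let $E$ be the smallest set that includes $E_0$ and all the $E_X$, and includes
$R_X(w)$ whenever $w\in E$ and $R_X(w)$ is defined.
Each world calls for finitely many earlier worlds, and $\prec$ is well-founded.
By K\"onig's lemma, $E$ is finite. For $X\in\cD$ define the clopen set
\[
h(X)=\bigcup\{N(w):w\in E\cap X\}.
\]
Notice that $X\subseteq b_X\subseteq h(X)$.

\medskip\noindent{\em The map $h$ is an embedding.}
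Every world $z$ lies in some $N(w)$ with $w\in E$, since $h(W)=W$. The balls of this
kind that contain $z$ are nested. Choose $\rho(z)\in E$ so that $N(\rho(z))$ is the
largest of them.
If $v\in E$ and $z\in N(v)$, then $v\in N(\rho(z))$. By (a), $\rho(z)$ then belongs to
every member of $\cD$ that contains $v$, and $\rho(z)=v$ if $v\in E_0$. Hence
\begin{equation}\label{eq:rho}
h(X)=\rho^{-1}(X)\ \mbox{ for }X\in\cD,\qquad
\rho(z)=x\ \mbox{ for }x\in E_0,\ z\in N(x).
\end{equation}
So $h$ preserves $\cap$ and $\cup$. It is injective because $\rho$ fixes a point of
each cell. If a clopen set $a$ and its complement are both in $\cD$, their images are
disjoint supersets of them, so $h(a)=a$.

\medskip\noindent{\em The equivalence in 2.}
Suppose $z\in f(h(X))\cap h(Y)$ and $z\notin h(Z)$, and let $w=\rho(z)$.
By~(\ref{eq:rho}), $w\in(X\cap Y)\setminus Z$.
If $w$ were not in $\mu(X)$, the set $a\cup b_X\cup N(w)$ of~(\ref{eq:defeat}) would
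lie in $h(X)$, by the choice of $E$. By deductivity $f(h(X))$ would miss $N(w)$,
which contains $z$. Therefore $w\in\mu(X)$, and $\mu(X)\cap Y\not\subseteq Z$.

Conversely, suppose $\mu(X)\cap Y\not\subseteq Z$. Since $Y\setminus Z$ is a union of
cells, there is a witness $(X,x)$ with $x\in Y\setminus Z$.
Let $a$ be the union of the $N(w)$ with $w\in E\cap X$ and $w\prec x$. By (b),
\[
a\subseteq O_{X,x}\qquad\mbox{and}\qquad
N(x)\subseteq h(X)\subseteq a\cup b_{X,x}\cup N(x).
\]
By (c), some $z\in N(x)$ lies in $f(a\cup b_{X,x}\cup N(x))$. By deductivity
$z\in f(h(X))$. By~(\ref{eq:rho}), $\rho(z)=x$, so $z\in h(Y)\setminus h(Z)$.
\end{proof}

Plainness was needed only in passing from $\mu(X)$ to its closure.
If $s\nm t\ra u$ is read as $\mu(s)\cap t\subseteq u$, property 2 transfers
{\em all} postulates from $f$ to $\mu$.

When $f$ is preferential, this gives a model-theoretic form of the theorem.
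Property 2, applied to lattices that contain a given singleton, shows that
$\mu(X)\subseteq Y\subseteq X$ implies $\mu(Y)=\mu(X)$.
A selection function that satisfies this and the second half of property 1, on a
domain closed under finite unions, picks the minimal worlds of a smooth
preferential structure, in which a world may label several
states~\cite[Proposition~3.13]{GS}.
So, in a countable classical language, every finitary preferential operation has
such a model, smooth for all theories, whose sets of minimal worlds obey every
postulate of the operation.

\section{Two counter-examples}

Theorem~\ref{th:main} assumes deductivity but does not promise a deductive
extension. We show that the assumption cannot be dropped and that the promise
cannot be added.

Both examples are in $\cL_0$, and their postulates contain no constants other than
$\top$ and $\bot$. Fix distinct worlds $p_0,p_1,l_0,l_1,w_0,w_1,\ldots$ such that
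$w_{2k+i}$ converges to $l_i$, for $i=0,1$. Put
\[
K_i=\{w_{2k+i}:k\in{\mathbb N}\}\cup\{l_i\},\qquad K=K_0\cup K_1\cup\{p_0,p_1\}.
\]
The {\em trace} of a set is its intersection with $K$. Every relatively clopen
subset of $K$ is the trace of a clopen set. In both examples we put
\[
f(a)=(a\cap K)\setminus D(a),
\]
where $D(a)$ is relatively open in $K$, so that $f(a)$ is closed.

\begin{theorem}\label{th:noded}
In $\cL_0$ there is a finitary preferential operation $f$ that satisfies the order
postulate
\begin{equation}\label{eq:cyc}
\begin{array}{l}
x_0\vee u\rhd y_1,\ \ x_1\vee u\rhd y_0\ \Ra\\[2pt]
\quad x_0\vee u\rhd y_0\OR x_1\vee u\rhd y_1\OR
x_0\vee y_0\rhd y_1\OR x_1\vee y_1\rhd y_0,
\end{array}
\end{equation}
although none of its preferential extensions does.
No deductive extension of $f$ satisfies all the plain postulates of $f$.
\end{theorem}

\begin{proof}
If $a$ contains both $p_0$ and $p_1$, let $D(a)=K_0\cup K_1$.
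If $a$ contains $p_i$ but not $p_{1-i}$, and meets $K_i$, let $m$ be least with
$w_m\in a\cap K_i$ and put $D(a)=K_{1-i}\setminus\{w_0,\ldots,w_m\}$.
In all other cases let $D(a)=\emptyset$.
The map $D$ is monotonic, so $f$ is deductive.
If $f(a)\subseteq c\subseteq a$, then $c$ contains the same $p_i$ as $a$ and, in the
second case, also $w_m$. So $D(c)=D(a)$, and $f$ is cumulative.
It follows that $a\rhd b$ iff $b\cap K\subseteq D(a)$.

Suppose clopen sets satisfy the premises of~(\ref{eq:cyc}) but neither of the first
two conclusions. Then $D(x_0\cup u)$ and $D(x_1\cup u)$ are incomparable under
inclusion. So one is a tail of $K_0$ and the other a tail of $K_1$.
The postulate is symmetric, so we may assume $D(x_i\cup u)\subseteq K_{1-i}$ for
$i=0,1$. Then $x_i\cup u$ contains $p_i$ and not $p_{1-i}$, whence $p_i\in x_i$.
Also, the trace of $y_i$ is a nonempty subset of $K_i$.
If the first $w_m$ in $y_0\cup y_1$ lies in $y_i$, then $x_i\cup y_i\rhd y_{1-i}$.
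Thus $f$ satisfies~(\ref{eq:cyc}).

Let $g$ be a preferential extension. Take disjoint clopen sets $x_0,x_1,u$ with
traces $\{p_0\}$, $\{p_1\}$, $\{w_0,w_1\}$, and let $y_i=\{l_i\}$.
The set $x_i\cup u$ rules out a clopen neighborhood of $l_{1-i}$, so the premises hold
by Lemma~\ref{le:order}.
We have $l_i\in f(W\setminus x_{1-i})$, so by deductivity $l_i\in g(x_i\cup u\cup y_i)$.
Hence the first two conclusions fail.

Now let $c$ be clopen with trace $K_{1-i}$. Each $w_k\in K_{1-i}$ belongs to
$f(x_i\cup c\cup N)$ if $N$ is a small enough clopen neighborhood of $l_i$.
By deductivity it belongs to $g(x_i\cup c\cup y_i)$. This set is closed, so it
contains $l_{1-i}$. By deductivity again, $l_{1-i}\in g(x_i\cup y_i\cup y_{1-i})$.
Hence the last two conclusions fail.

Finally, the five sets just used are pairwise disjoint, and for disjoint $X,Y$ the
assertion $X\rhd Y$ is equivalent to $X\vee Y\nm X$.
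Adding disjointness premises thus turns~(\ref{eq:cyc}) into a plain postulate that
holds for $f$ and fails for all its preferential extensions.
Since cumulativity is also expressed by plain postulates, the last claim follows.
\end{proof}

By Theorem~\ref{th:acyclic}, postulate~(\ref{eq:cyc}) is not equivalent to any set
of acyclic order postulates.

Our last result concerns two plain Horn rules:
\[
\begin{array}{ll}
\mbox{(A)} & x\models y,\ \ y\models x',\ \ x'\models x\vee z,\ \ x\nm z,\ \ x'\nm z
\ \ \Ra\ \ y\nm z,\\[6pt]
\mbox{(B)} & \top\models x_0\vee x_1,\ \ u\wedge u'\models\bot,\ \ \top\nm u',\\
& x_0\vee z\nm u\vee z,\ \ x_1\vee z\nm u\vee z\ \ \Ra\ \ \top\nm z.
\end{array}
\]
Every deductive operation satisfies them. In (A), a world of $f(y)\setminus z$ would
lie in $x$, hence in $f(x)$. In (B), $f(W)$ misses $u$ and is included in
$f(x_0\cup z)\cup f(x_1\cup z)$.
So the cumulative operations that satisfy (A) and (B) form a family between the
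cumulative and the preferential ones.

\begin{theorem}\label{th:noext}
In $\cL_0$ there is a finitary cumulative operation that satisfies (A) and (B) and
has no infinitary extension that satisfies both.
\end{theorem}

\begin{proof}
Define $D(a)$ as follows. It contains $p_0$ and $p_1$ iff $K_0\cup K_1\subseteq a$.
It contains a world $w_k\in K_i$ iff $p_i\in a$, $p_{1-i}\notin a$ and
$w_{k+1}\notin a$. It contains nothing else.

Let $f(a)\subseteq c\subseteq a$. If $K_0\cup K_1\subseteq a$, then
$f(c)=f(a)=K_0\cup K_1$. Otherwise $a$ and $c$ contain the same $p_i$. If they contain
exactly one, say $p_i$, they also agree on $K_{1-i}$. In every such case $D(c)=D(a)$.
Hence $f$ is cumulative.

Assume the premises of (A), and let $w\in(y\cap K)\setminus z$. Then $w$ lies in $x'$
and in $x$, so $w\in D(x)\cap D(x')$. The condition $w\in D(a)$ requires certain worlds
to be in $a$ and certain others to be outside it. Since $x\subseteq y\subseteq x'$,
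we get $w\in D(y)$. Thus $f(y)\subseteq z$.

Assume the premises of (B). Since $f(W)=K_0\cup K_1$, the set $u$ misses
$K_0\cup K_1$. So every world of $(K_0\cup K_1)\setminus z$ lies in $D(x_0\cup z)$ or in
$D(x_1\cup z)$. It follows that $l_0,l_1\in z$, and that $w_k\notin z$ implies
$w_{k+1}\notin z$. As $z$ is open, it contains all but finitely many $w_k$, and
therefore all of them. Thus $f(W)\subseteq z$.

Let $g$ be any extension that satisfies (A). Split $W$ into clopen sets $x_0,x_1$
such that $x_i$ has trace $K_i\cup\{p_i\}$. Let $u$ be clopen with trace
$\{p_0,p_1\}$, let $u'$ be its complement, and let $z=\{l_0,l_1\}$.
Fix $i$ and a clopen $c\supseteq u\cup z$. Only finitely many $w_k$ lie outside $c$.
Choose a clopen $N\subseteq c$ that contains $l_{1-i}$, has its trace inside
$K_{1-i}$, and omits $w_{k+1}$ whenever $w_k\notin c$. Then
\[
f(x_i)=\{p_i,l_i\}\subseteq c,\qquad f(x_i\cup N)\subseteq c,\qquad
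x_i\subseteq x_i\cup z\subseteq x_i\cup N\subseteq x_i\cup c.
\]
By (A), $g(x_i\cup z)\subseteq c$. A closed set is the intersection of its clopen
supersets, so $g(x_i\cup z)\subseteq u\cup z$.
All the premises of (B) now hold for $g$, but $g(W)=K_0\cup K_1$ is not included in
$z$.
\end{proof}

\section{Conclusion and open problems}

For deductive operations in countable classical languages, the extension problem
has a positive answer for every family defined by plain postulates, and one
extension serves for all of them. For Horn postulates the canonical extension
suffices, in any language with implication. Theorem~\ref{th:noext} shows that
cumulativity cannot replace deductivity in either statement.

Three questions remain.
First, we do not know whether Theorem~\ref{th:main} holds in uncountable
languages. Our proof relies on the fact that two balls are nested or disjoint to
show that $h$ preserves intersections.
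Second, we do not know whether it holds over non-classical logics with
implication.
Third, for preferential operations, Theorem~\ref{th:acyclic} identifies the sets of
order postulates that can always be kept together with cumulativity and an
antitonic representation, and Theorem~\ref{th:noded} gives one that cannot always
be kept by a preferential extension. It would be of interest to characterize the
sets for which some preferential extension, with or without an antitonic
representation, is always available.

\end{document}
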